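# Sign-Changing Power Series and the Exact Order of Measurements for Hard Thresholding with Correlated Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Power series based iterative hard thresholding (PSIHT) weights the residual by $q(AA^\top)$, and its analysis assumes that $q$ is positive on the spectrum. This paper determines what is gained, for correlated Gaussian matrices, when $q$ may change sign. Let the rows of $A\in\mathbb R^{m\times N}$ be Gaussian, with normalized covariance within $\theta<1$ of the identity in spectral norm. We ask that all $K$-sparse signals be recovered from all $K$-sparse starting points at a linear rate $\rho<(\sqrt5-1)/2$. Suppose that the Chebyshev polynomials satisfy $T_{d-1}(1/\theta)<1/\rho<T_d(1/\theta)$ with $d\ge2$, that $K\ge2$, and that $K/N$ is small. Then the number of measurements needed for the worst covariance has exact order $N^{1-1/d}(K\log(eN/K))^{1/d}$. An explicit polynomial of degree $d-1$, which uses $\theta$ but not the covariance, attains this order. No function $q$ does better, even if it is chosen after seeing $A$. Positive semidefinite weights need order $N$ measurements for the same rate, and for $\theta>2/\sqrt5$ they need that many for any linear rate.**

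***Index Terms*—Compressed sensing, hard thresholding, power series, correlated Gaussian matrices, lower bounds.**

## I. Introduction

Consider the recovery of a $K$-sparse vector $x\in\mathbb R^N$ from $y=Ax+e$, where $A\in\mathbb R^{m\times N}$. Bapat and Chakraborty [1] introduced the PSIHT iteration
$$x^{n+1}=H_K\big[x^n+A^\top Q(y-Ax^n)\big],\qquad Q=q(AA^\top),\tag{1}$$
in which $H_K$ keeps $K$ entries of largest magnitude and $q$ is a power series. It contains iterative hard thresholding (IHT) [2] and the Newton step and pseudo inverse methods [3], [4]. Their convergence theorem requires $q$ to be positive at the eigenvalues of $AA^\top$. It also requires the restricted isometry constant (RIC) to satisfy $\delta_{3K}<1/\eta\simeq0.618$, where $\eta=(\sqrt5+1)/2$. This is the bound already known for $q\equiv1$ [5]. It is therefore left open whether a good $q$ can handle matrices beyond that bound, and at what cost.

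Correlated columns are a natural source of such matrices. If the rows of $A$ are $\mathcal N(0,\Sigma/m)$, then $\delta_{3K}$ can be as large as $\theta=\|\Sigma-I\|$ however many measurements are taken. Other algorithms cope with this. For fixed $\theta<1$, order $K\log(eN/K)$ measurements suffice for $\ell_1$ methods [6] and for IHT with a relaxed sparsity level [7]. Oblique pursuits [8] remove the anisotropy by using a known dual frame. Lower bounds for preconditioning the unknown, rather than the residual, appear in [9]. These works do not say what the weight $q(AA^\top)$ can do.

In this paper we answer the question for the Gaussian model, up to constant factors. Put
$$L=K\log(eN/K),\qquad m_d=N^{1-1/d}L^{1/d},\qquad \varepsilon_d=1/T_d(1/\theta),$$
where $T_d$ is the Chebyshev polynomial of degree $d$. Thus $1=\varepsilon_0>\varepsilon_1=\theta>\varepsilon_2>\cdots\to0$. Rates are understood uniformly over $K$-sparse signals and starting points, and the following statements hold with high probability.

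1. If $\varepsilon_d<\rho<1/\eta$ and $Cm_d\le m\le N$, an explicit polynomial of degree $d-1$ gives rate $\rho$ (Theorem 4.1).
2. If $d\ge2$, $K\ge2$ and $\rho<\varepsilon_{d-1}$, there is a correlation matrix $\Sigma$ for which no function $q$ gives rate $\rho$ when $m\ll m_d$ (Theorem 4.2).
3. If $K\ge2$ and $\rho<\theta$, there is a correlation matrix for which no positive semidefinite $Q$ gives rate $\rho$ when $m\le cN$. For $\theta>2/\sqrt5$, no such $Q$ gives any linear rate (Theorem 4.3).

Positivity is thus a real restriction in [1]. Removing it allows every $\theta<1$, and the resulting cost $m_d$ cannot be lowered within the class (1).

The closest earlier idea is due to Kong and Valiant [10], [11]. They estimate scalar functionals of $\Sigma^k$ from sublinearly many samples. In [10] they combine these estimates with a polynomial approximation of $\Sigma^{-1}$, and exponents of the form $1-1/k$ arise there. We borrow the polynomial approximation. Here, however, the estimator must be a function of $AA^\top$ and must be accurate on all sparse vectors at once. The polynomials that achieve this are the free Appell polynomials [12] of the spectrum of $AA^\top$. Our lower bound combines classical moment matching with an iterated integration by parts of the Stein–Haff type [13].

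## II. Proposed Weights

### A. Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a random variable, $|\xi|_s=(\mathbb E|\xi|^s)^{1/s}$. For $m\times m$ matrices, $\overline{\operatorname{tr}}=m^{-1}\operatorname{tr}$.

Throughout, $0<\theta<1$, $1\le K\le N/3$ and $m\le N$. Note that $L=m_1\le m_d\le N$. Let $\mathcal C_\theta$ be the set of symmetric $N\times N$ matrices with $\|\Sigma-I\|\le\theta$. The sensing matrix is
$$A=m^{-1/2}X\Sigma^{1/2},\qquad\Sigma\in\mathcal C_\theta,$$
where $X$ has independent standard normal entries. We set
$$G=AA^\top,\qquad \tau=\frac{\operatorname{tr}\Sigma}{m},\qquad\omega=\sqrt{N/m},\qquad\Xi=\frac{G-\tau I}{\omega}.$$

A *weight* is any symmetric $Q\in\mathbb R^{m\times m}$ used in (1). For $B=A^\top QA$, let
$$\rho_k(B)=\max_{|S|\le k}\|(I-B)_{SS}\|.$$
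Ties in $H_K$ are broken by any rule. Positive constants $c,C$ may change from line to line. They depend only on $d,\theta,\rho$, or on the fixed integer in the lemma concerned, and never on $m,N,K$.

### B. Proposed Polynomials

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $G$. For a polynomial $f$, define
$$(Df)(t)=\frac1m\sum_{i=1}^m\frac{f(t)-f(\lambda_i)}{t-\lambda_i}.$$
The operator $D$ annihilates constants. On other polynomials it lowers the degree by one and preserves the leading coefficient. Hence there are unique polynomials $p_k$ with
$$p_0=1,\qquad Dp_k=p_{k-1},\qquad\overline{\operatorname{tr}}\,p_k(G)=0\quad(k\ge1).\tag{2}$$
For example, $p_1=t-\bar\lambda$ and $p_2=(t-\bar\lambda)^2-v$, where $\bar\lambda$ and $v$ are the mean and variance of the $\lambda_i$. We will show that $A^\top p_k(G)A$ is close to $\Sigma^{k+1}$ on sparse vectors. Accordingly, we define
$$g(t)=1-\varepsilon_dT_d\Big(\frac{1-t}{\theta}\Big)=\sum_{k=1}^dg_kt^k,\qquad q_d=\sum_{k=1}^dg_k\,p_{k-1}.\tag{3}$$
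Here $g(0)=0$ and $|1-g|\le\varepsilon_d$ on $[1-\theta,1+\theta]$. The polynomial $q_d$ is determined by $\theta$ and the traces $\operatorname{tr}G^k$, $k<d$. The first two are
$$q_1=1,\qquad q_2(t)=\frac{2}{2-\theta^2}\,(2+\bar\lambda-t).$$
So $q_2$ is the unit degree polynomial considered in [1], with its root placed near the middle of the spectrum.

## III. Preliminaries

*Definition 3.1:* A weight $Q$ *has rate* $\rho\in(0,1)$ if there is $M<\infty$, possibly depending on $A,Q,K$, such that for $e=0$,
$$\|x^n-x\|\le M\rho^n\|x^0-x\|$$
for all $n$ and all $K$-sparse $x$ and $x^0$.

The conclusion of [1, Theorem 4.1] is the inequality
$$\|x^{n+1}-x\|\le\psi\|x^n-x\|+\phi\|e\|\tag{4}$$
with $\psi<1$, which implies rate $\psi$.

*Lemma 3.1:* [5], [14] Let $x$ be $K$-sparse with support $S$, and let $\Gamma$ be the set of indices retained by $H_K[z]$. Then $\|x-H_K[z]\|\le\eta\|(x-z)_{S\cup\Gamma}\|$.

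*Lemma 3.2:* Let $Q$ be any weight, $B=A^\top QA$ and $0<\rho<1$.

(a) If $\rho_{3K}(B)\le\rho<1/\eta$, then $Q$ has rate $\rho$, and
$$\|x^{n+1}-x\|\le\eta\rho\|x^n-x\|+\eta\max_{|S|\le2K}\|(A^\top Qe)_S\|.$$

(b) If $Q$ has rate $\rho$, then $\rho_K(B)\le\rho$.

*Proof:* (a) Put $h^n=x^n-x$ and $\psi=\eta\rho$. The vector thresholded in (1) is $x+(I-B)h^n+A^\top Qe$, so Lemma 3.1 gives the inequality.

Now let $e=0$ and $h^n\ne0$. Then $h^{n+1}=((I-B)h^n)_\Gamma-x_{S\setminus\Gamma}$. Every $i\in S\setminus\Gamma$ has $|x_i|\le\|h^{n+1}\|\le\psi\|h^n\|$. Therefore
$$\|h^{n+1}\|^2\le\rho^2\|h^n\|^2\Big(1+\sum_{i\in S}w_{in}\Big),\qquad w_{in}=\frac{x_i^2\,\mathbb 1\{|x_i|\le\psi\|h^n\|\}}{\rho^2\|h^n\|^2}.$$
For fixed $i$, the nonzero $w_{in}$ are at most $\eta^2$, and each is at least $\psi^{-2}$ times the previous one. Their sum is thus at most $\eta^2/(1-\psi^2)$. Multiplying over $n$ gives rate $\rho$ with $M^2=\exp(K\eta^2/(1-\psi^2))$.

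(b) Let $|S|=K$, and let $w$ be a unit eigenvector of $(I-B)_{SS}$ with eigenvalue $\lambda$, extended by zeros. Fix $n$, and take $x=t\mathbf 1_S$ and $x^0=x+w$. For large $t$, the first $n$ steps all retain $S$, so $h^n=\lambda^nw$. Hence $|\lambda|^n\le M\rho^n$ for every $n$, and $|\lambda|\le\rho$. ■

*Lemma 3.3:* The following standard estimates hold.

(a) For $t\ge0$ and a unit vector $u$, each of $\|\Xi\|$ and $\|Au\|^2$ exceeds $C(1+t/m)$ with probability at most $2e^{-t}$. In particular, for each fixed $k$, their $L^s$ norms are bounded by a constant for $s\le km$.

(b) [15] The singular values of an $m\times b$ standard Gaussian matrix $X$, $m\le b$, lie in $[\sqrt b-\sqrt m-t,\ \sqrt b+\sqrt m+t]$ with probability at least $1-2e^{-t^2/2}$.

(c) [16, Prop. 10.4] For the same $X$, if $m\ge2$, $b\ge m+4$ and $t\ge1$, then $\mathbb P\{\|X^\dagger\|\ge te\sqrt b/(b-m+1)\}\le t^{-(b-m+1)}$.

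(d) [17] If $f$ is a polynomial in a standard Gaussian vector and $s\ge2$, then $|f-\mathbb Ef|_s\le C\sqrt s\,\big|\,\|\nabla f\|\,\big|_s$.

(e) [18, Sec. 8.3] For $b$ i.i.d. points in $\mathbb R^m$, the largest difference between the empirical and true measure of a half-space has expectation at most $C\sqrt{m/b}$.

*Proof:* Parts (b)–(e) are quoted. For (a), Bernstein's inequality gives $|w^\top X\Sigma X^\top w-\operatorname{tr}\Sigma|\le C(\sqrt{Ns}+s)$ with probability at least $1-2e^{-s}$, for each unit $w\in\mathbb R^m$. Take $s=3m+t$, apply this on a $1/4$-net of at most $9^m$ points, and divide by $\sqrt{mN}$. The bound on $\|Au\|^2$ is the chi-square tail bound. ■

The next lemma underlies the upper bound. For a polynomial $f$, put
$$R[f](u,v)=u^\top A^\top f(G)Av-\overline{\operatorname{tr}}f(G)\;u^\top\Sigma v-u^\top\Sigma A^\top(Df)(G)Av.$$
This expression is linear in $f$. Let $R_k$ denote $R[f]$ for $f(t)=((t-\tau)/\omega)^k$.

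*Lemma 3.4:* For fixed $k\ge0$, unit vectors $u,v$ and $2\le s\le m$, we have $|R_k(u,v)|_s\le C\sqrt{s/m}$.

*Proof:* With $w=A\Sigma u$,
$$R_k=(Au)^\top\Xi^kAv-\overline{\operatorname{tr}}\,\Xi^k\;u^\top\Sigma v-\frac1\omega\sum_{i=0}^{k-1}\overline{\operatorname{tr}}\,\Xi^i\;w^\top\Xi^{k-1-i}Av.$$
Let $e_\alpha$ denote the standard basis vectors. By Gaussian integration by parts, $\mathbb E[(Au)_\alpha F]$ is $m^{-1}$ times the expected derivative of $F$ in the direction $\dot A=e_\alpha(\Sigma u)^\top$. In this direction, $\dot\Xi=(e_\alpha w^\top+we_\alpha^\top)/\omega$. Taking $F=(\Xi^kAv)_\alpha$ and summing over $\alpha$, we find $\mathbb ER_0=0$ and
$$\mathbb ER_k=\frac{k}{m\omega}\,\mathbb E[w^\top\Xi^{k-1}Av]\qquad(k\ge1).$$
By Lemma 3.3(a), $|\mathbb ER_k|\le C/m$.

Next, a direction $\dot X$ with $\|\dot X\|_F=1$ gives $\|\dot A\|\le\sqrt{2/m}$. Since $\|A\|^2\le\omega^2(2+\|\Xi\|)$, it also gives $\|\dot\Xi\|\le C(2+\|\Xi\|)^{1/2}/\sqrt m$. Hence
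$$\|\nabla_XR_k\|\le Cm^{-1/2}\big(1+\|\Xi\|+\|Au\|+\|Av\|+\|w\|\big)^{k+2}.$$
Parts (a) and (d) of Lemma 3.3 finish the proof. ■

The last lemma underlies the lower bound. It shows that a function of the Gram matrix sees the variance of one column essentially only through its low powers.

*Lemma 3.5:* Fix $r\ge1$. Let $\sigma_0,\dots,\sigma_r\in(0,2)$ and $c_0,\dots,c_r\in\mathbb R$ satisfy $\sum_jc_j\sigma_j^k=0$ for $1\le k\le r$. Let $a_j\sim\mathcal N(0,\sigma_jI_m/m)$, and let $W=A_0A_0^\top$, where $A_0$ is $m\times N_0$ with $\mathcal N(0,1/m)$ entries. Assume that all of these are independent, that $m\ge2$, and that $N_0/m$ exceeds a constant depending on $r$. Let $F$ be a bounded Borel $m\times m$ matrix function of $W+\sum_ja_ja_j^\top$. Then
$$\Big|\mathbb E\sum_jc_j\,a_j^\top Fa_j\Big|\le C\Big(\frac m{N_0}\Big)^{r/2}\sum_j|c_j|\,\big(\mathbb E\|Fa_j\|^2\big)^{1/2}.$$

*Proof:* The argument of $F$ has a density. By mollification and dominated convergence, we may therefore assume that $F$ is smooth with bounded derivatives.

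On functions of a symmetric matrix, let $\partial_{\alpha\beta}$ be the derivative in the direction $e_\alpha e_\beta^\top+e_\beta e_\alpha^\top$. Regard $\partial$ as a symmetric matrix of commuting operators, and define $\mathcal DF=m^{-1}\partial F$ as a matrix product:
$$(\mathcal DF)_{\beta\beta'}=\frac1m\sum_\alpha\partial_{\beta\alpha}F_{\alpha\beta'}.$$

*Integration by parts in $a_j$.* The derivative of $F$ with respect to $(a_j)_\alpha$ is $\sum_\beta(a_j)_\beta\,\partial_{\alpha\beta}F$. Hence
$$\mathbb E\,a_j^\top Fa_j=\sigma_j\,\mathbb E\,\overline{\operatorname{tr}}F+\sigma_j\,\mathbb E\,a_j^\top(\mathcal DF)a_j.$$
After $r$ such steps, the trace terms are $\sum_{k=1}^r\sigma_j^k\,\mathbb E\,\overline{\operatorname{tr}}\,\mathcal D^{k-1}F$. The expectations here do not depend on $j$, so these terms cancel against the $c_j$. This leaves
$$\mathbb E\sum_jc_j\,a_j^\top Fa_j=\sum_jc_j\sigma_j^r\;\mathbb E\,a_j^\top(\mathcal D^rF)a_j.\tag{5}$$

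*Integration by parts in $W$.* Put $\nu=N_0-m-1$ and $\gamma=m/\nu\le1$. The Wishart density of $W$ is $\pi\propto(\det W)^{\nu/2}e^{-m\operatorname{tr}W/2}$ on the positive definite cone. Since $\nu>2r$, its extension by zero is $C^r$ on all symmetric matrices. With the $a_j$ fixed, $r$ integrations by parts give
$$\mathbb E_W[\mathcal D^rF]=\mathbb E_W[J_rF],\qquad J_k=(-1)^k\pi^{-1}\mathcal D^k(\pi I).$$
The matrix $J_r$ depends only on $W$, so it is independent of $a_j$. By Cauchy–Schwarz,
$$|\mathbb E\,a_j^\top(\mathcal D^rF)a_j|\le\big(2\,\mathbb E\|J_r\|^2\big)^{1/2}\big(\mathbb E\|Fa_j\|^2\big)^{1/2}.$$
In view of (5), it remains to prove $\mathbb E\|J_r\|^2\le C\gamma^r$.

*The size of $J_r$.* Let $V=(\nu/m)W^{-1}$ and $U=I-V$. Then $m^{-1}\partial\log\pi=-U$, so
$$J_0=I,\qquad J_{k+1}=UJ_k-\mathcal DJ_k.$$
The derivative of $U$ in a direction $E$ is $\gamma VEV$. Consequently, for $k\ge1$ and any smooth matrix function $\Phi$,
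$$\mathcal D(U^k)=\gamma\sum_{i=0}^{k-1}\overline{\operatorname{tr}}(U^iV)\,VU^{k-1-i}+\frac{k\gamma}{m}V^2U^{k-1},$$
$$\mathcal D\big(\overline{\operatorname{tr}}(U^k)\,\Phi\big)=\overline{\operatorname{tr}}(U^k)\,\mathcal D\Phi+\frac{2k\gamma}{m^2}V^2U^{k-1}\Phi.$$
Assign the order $2a+b_0+\sum_ib_i$ to the monomial $\gamma^aU^{b_0}\prod_i\overline{\operatorname{tr}}\,U^{b_i}$. Multiplication by $U$ raises the order by one. The operator $\mathcal D$ supplies a factor $\gamma$ and removes at most one factor $U$, so it raises the order by at least one. By induction, $J_r$ is a linear combination of monomials of order at least $r$. Their number, orders and coefficients are bounded in terms of $r$. Thus
$$\|J_r\|\le C(z^r+z^{r'}),\qquad z=\sqrt\gamma+\|U\|,$$
for some $r'\ge r$ depending only on $r$.

Finally, $U=W^{-1}(W-(\nu/m)I)$. For every fixed $s$, the first factor has $L^s$ norm at most $Cm/N_0$ by Lemma 3.3(c), once $N_0/m$ is large enough. The second has $L^s$ norm at most $C\sqrt{N_0/m}$ by Lemma 3.3(a). Hence $|z|_{2r'}\le C\sqrt\gamma$, which gives the required bound. ■

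## IV. Analysis

### A. Recovery with the Proposed Weights

*Theorem 4.1:* Let $d\ge1$, $\Sigma\in\mathcal C_\theta$ and $8L\le m\le N$. Let $e\in\mathbb R^m$ be fixed independently of $A$, and put $Q=q_d(G)$. With probability at least $1-Ce^{-L}$,
$$\rho_{3K}(A^\top QA)\le\varepsilon_d+C(m_d/m)^{d/2},\tag{6}$$
$$\max_{|S|\le2K}\|(A^\top Qe)_S\|\le C(m_d/m)^{d/2}\|e\|.\tag{7}$$
If, in addition, $\varepsilon_d<\rho<1/\eta$ and $m\ge C'm_d$ for a suitable $C'=C'(d,\theta,\rho)$, then on this event $Q$ has rate $\rho$, and (4) holds with $\psi=\eta\rho$ and $\phi=1$.

*Proof:* Under the change of variable $\xi=(t-\tau)/\omega$, we have $p_k(t)=\omega^k\tilde p_k(\xi)$, where $\tilde p_k$ is defined by (2) with $\Xi$ in place of $G$. The coefficients of $\tilde p_k$ are fixed polynomials in $\overline{\operatorname{tr}}\,\Xi,\dots,\overline{\operatorname{tr}}\,\Xi^k$. They are therefore bounded on the event $\|\Xi\|\le C$, which has probability at least $1-2e^{-m}$. On this event, for $k<d$,
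$$\|p_k(G)\|\le C\omega^k,\qquad|R[p_k](u,v)|\le C\omega^k\max_{j\le k}|R_j(u,v)|.\tag{8}$$
The second bound uses only the linearity of $R$, so it is valid although the coefficients are random. By (2), the following sum telescopes:
$$\sum_{i=0}^kR[p_{k-i}](\Sigma^iu,u)=u^\top\big(A^\top p_k(G)A-\Sigma^{k+1}\big)u.\tag{9}$$

Take a $1/4$-net of the unit sphere on each support of size $3K$. Their union $\mathcal N$ has at most $(3eN/K)^{3K}\le e^{7L}$ points. Apply Lemma 3.4 with $s=8L$, followed by Markov's inequality and a union bound. With probability at least $1-Ce^{-L}$,
$$|R_j(\Sigma^iu,u)|\le C\sqrt{L/m}\qquad\text{for all }u\in\mathcal N\text{ and }i,j<d.$$
Together with (3), (8) and (9), this gives
$$|u^\top(A^\top QA-g(\Sigma))u|\le C\omega^{d-1}\sqrt{L/m}=C(m_d/m)^{d/2}\qquad(u\in\mathcal N).$$
Passing from the net to the sphere costs a factor $2$. Since $\|I-g(\Sigma)\|\le\varepsilon_d$, (6) follows.

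For (7), replace $A$ by $OA$ with $O$ orthogonal. This preserves the law of $A$ and turns $A^\top Qe$ into $A^\top QO^\top e$. We may thus take $e$ uniform on its sphere and independent of $A$. With probability at least $1-Ce^{-L}$, every $u\in\mathcal N$ then satisfies $\|Au\|\le C$ and
$$|e^\top QAu|\le C\sqrt{L/m}\,\|e\|\,\|QAu\|.$$
Since $\|Q\|\le C\omega^{d-1}$ by (8), we obtain (7). The last assertion follows from Lemma 3.2(a). ■

### B. Lower Bound for All Functions of $AA^\top$

*Theorem 4.2:* Let $d\ge2$ and $0<\rho<\varepsilon_{d-1}$. For each $N$ there is a block diagonal $\Sigma\in\mathcal C_\theta$, with unit diagonal and blocks of size at most two, such that for all $2\le K\le N/3$ and $m\le N$,
$$\mathbb P\{\text{some weight of the form }q(G)\text{ has rate }\rho\}\le C\sqrt{m/m_d},\tag{10}$$
$$\mathbb P\{\text{some symmetric weight has rate }\rho\}\le C\sqrt{m/m_2}.\tag{11}$$
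In (10), $q$ ranges over all real functions and may depend on $A$ and $\Sigma$.

*Proof:* Put $r=d-1$ and $\sigma_j=1-\theta\cos(j\pi/r)$ for $0\le j\le r$. Let $c_j=\prod_{i\ne j}\sigma_i/(\sigma_i-\sigma_j)$. These are the Lagrange weights for which $\sum_jc_jf(\sigma_j)=f(0)$ whenever $\deg f\le r$. The sign of $c_j$ is $(-1)^j$, and $T_r((1-\sigma_j)/\theta)=(-1)^j$. Hence
$$\sum_jc_j=1,\qquad\sum_jc_j\sigma_j^k=0\quad(1\le k\le r),\qquad\sum_j|c_j|=1/\varepsilon_r.\tag{12}$$

Let $b=\lfloor N/(4d)\rfloor$. For each $j$, give $\Sigma$ exactly $b$ blocks
$$\begin{pmatrix}1&\sigma_j-1\\\sigma_j-1&1\end{pmatrix},$$
and let it be the identity on the remaining $N_0\ge N/2$ coordinates. Let $A_0$ consist of these last $N_0$ columns of $A$, and put $W=A_0A_0^\top$. Let $u_{ij}$ be the vector $(1,1)^\top/\sqrt2$ placed on the $i$th block of type $j$. Then
$$a_{ij}=Au_{ij}\sim\mathcal N(0,\sigma_jI/m).$$
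The images under $A$ of an orthonormal eigenbasis of $\Sigma$ are independent, and $G$ is the sum of their outer products.

By Lemma 3.2(b), it suffices to bound the probability that some admissible $Q$ satisfies $\rho_K(A^\top QA)\le\rho$. This is impossible if $m<K$. Also, (10) is trivial unless $\zeta=m/m_d$ is below a small constant. We therefore assume $K\le m$ and $\zeta\le c$. As $m/N\le\zeta$, this makes $N/m$ large, gives $m\le b$, and gives $e^{-cN}\le C\sqrt\zeta$.

*Step 1: A successful weight has small norm.* We claim that, with probability at least $1-C\sqrt\zeta$, every symmetric $Q$ with $\rho_K(A^\top QA)\le1$ satisfies
$$\|Q\|_F^2\le Cm^2/L.\tag{13}$$

Let $\kappa=\frac14(L/N)^{1/(2d)}$, and choose $t$ with $\mathbb P\{\mathcal N(0,1)\ge t\}=\kappa$. Then $t^2\ge c\log(1/\kappa)$. Since $2N/L\ge\sqrt{eN/K}$, this yields $Kt^2\ge cL$.

We have $\sqrt{m/N}=4\kappa\sqrt\zeta$. By Lemma 3.3(e) and Markov's inequality, with probability at least $1-C\sqrt\zeta$ the following holds for every unit $w\in\mathbb R^m$: at least $\kappa N_0/2$ columns $a'$ of $A_0$ satisfy $w^\top a'\ge t/\sqrt m$. This number is at least $K$, because
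$$K\le m=16\kappa^2\zeta N\le\kappa N/4.$$

Let $a$ be a column of $A_0$ with $Qa\ne0$, and take $w=Qa/\|Qa\|$. There are $K-1$ other columns $a'$ with $a'^\top Qa\ge t\|Qa\|/\sqrt m$. Up to sign, these numbers lie in one column of a $K\times K$ principal submatrix of $I-A^\top QA$. Therefore $(K-1)t^2\|Qa\|^2/m\le1$, and so $\|Qa\|^2\le Cm/L$. Summing over the columns of $A_0$,
$$\lambda_{\min}(W)\|Q\|_F^2\le\operatorname{tr}(QWQ)\le CNm/L.$$
By Lemma 3.3(b), $\lambda_{\min}(W)\ge cN/m$ with probability at least $1-2e^{-cN}$. This proves the claim.

*Step 2: A successful weight correlates with a test matrix.* Define
$$Y_i=\sum_jc_j\,a_{ij}a_{ij}^\top,\qquad Y=\frac1b\sum_{i=1}^bY_i.$$
The $u_{ij}$ are $2$-sparse unit vectors. So $\rho_K(A^\top QA)\le\rho$ implies $|a_{ij}^\top Qa_{ij}-1|\le\rho$, and by (12),
$$\langle Q,Y\rangle\ge1-\rho/\varepsilon_r>0.\tag{14}$$

*Step 3: The test matrix is nearly orthogonal to all functions of $G$.* Almost surely $G$ has simple eigenvalues. Let $v_1,\dots,v_m$ be its unit eigenvectors, and let $\chi=\mathbb 1\{\|G\|\le18N/m\}$. By Lemma 3.3(b), $\chi=1$ with probability at least $1-2e^{-N/2}$. Define
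$$\Pi E=\chi\sum_{k=1}^m(v_k^\top Ev_k)\,v_kv_k^\top.$$
This is an orthogonal projection on matrices, determined by $G$. When $\chi=1$, it fixes every $q(G)$. Put $\Delta^2=\mathbb E\|\Pi Y\|_F^2$. We claim that
$$\Delta^2\le C\Big(\frac{(m/N)^r}{m}+\frac1{mN}\Big).\tag{15}$$

We first bound $\Pi Y_1$. Multiplying $A_{(j)}=[a_{1j},\dots,a_{bj}]$ on the right by an independent Haar orthogonal matrix changes neither its law nor $G$. Hence, jointly with $\chi$, the variable $v_k^\top a_{1j}$ is distributed as $v_k^\top A_{(j)}o$, with $o$ independent and uniform on the unit sphere of $\mathbb R^b$. Since $\|A_{(j)}^\top v_k\|^2\le\|G\|$,
$$\mathbb E\,\chi\,(v_k^\top a_{1j})^8\le105\Big(\frac{18N}{mb}\Big)^4\le\frac C{m^4}.$$
Now $\|\Pi Y_1\|_F^2\le C\chi\sum_{k,j}(v_k^\top a_{1j})^4$, so Minkowski's inequality gives
$$\mathbb E\|\Pi Y_1\|_F^4\le C/m^2.\tag{16}$$

Let $F=\Pi(Y-Y_1/b)$. Permuting the index $i$ preserves the joint law and leaves $G$ and $Y$ unchanged. Therefore
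$$\Delta^2=\mathbb E\langle\Pi Y,Y_1\rangle=\mathbb E\sum_jc_j\,a_{1j}^\top Fa_{1j}+\frac1b\,\mathbb E\|\Pi Y_1\|_F^2.\tag{17}$$
The same symmetry, with $\sum_ia_{ij}a_{ij}^\top\preceq G$, gives
$$\mathbb E\|(\Pi Y)a_{1j}\|^2=\frac1b\,\mathbb E\sum_i\|(\Pi Y)a_{ij}\|^2\le\frac{18N}{mb}\Delta^2\le\frac{C\Delta^2}m.$$
Combining this with (16) and $\mathbb E\|a_{1j}\|^4\le C$,
$$\big(\mathbb E\|Fa_{1j}\|^2\big)^{1/2}\le\frac C{\sqrt m}\Big(\Delta+\frac1b\Big).$$

Condition on the images under $A$ of all eigenvectors of the $2\times2$ blocks, except $u_{10},\dots,u_{1r}$. Then $Y-Y_1/b$ is fixed, and $F$ is a bounded Borel function of $W+\sum_ja_{1j}a_{1j}^\top$. Apply Lemma 3.5 conditionally and average, using Jensen's inequality. By (16) and (17),
$$\Delta^2\le C\,\frac{(m/N)^{r/2}}{\sqrt m}\Big(\Delta+\frac1b\Big)+\frac C{mb}.$$
Since $m\le b$ and $b\ge cN$, the inequality of arithmetic and geometric means yields (15).

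*Step 4: Conclusion.* Suppose that $Q=q(G)$ has rate $\rho$, that $\chi=1$, and that the event of Step 1 holds. Then $\langle Q,Y\rangle=\langle Q,\Pi Y\rangle$, so (13) and (14) force $\|\Pi Y\|_F^2\ge cL/m^2$. This last event does not involve $q$. By (15), its probability is at most
$$\frac{Cm^2\Delta^2}{L}\le C\Big(\zeta^d+\frac m{LN}\Big)\le C\zeta.$$
This proves (10).

For (11), run Step 1 with $2$ in place of $d$ in the definitions of $\kappa$ and $\zeta$. A symmetric weight with rate $\rho$ then forces $\|Y\|_F^2\ge cL/m^2$. The $Y_i$ are independent and, by (12), centered, so $\mathbb E\|Y\|_F^2\le C/N$. The event in question thus has probability at most $Cm^2/(LN)=C(m/m_2)^2$. ■

### C. Lower Bound for Positive Weights

*Theorem 4.3:* Let $\Sigma$ consist of $\lfloor N/4\rfloor$ blocks $\left(\begin{smallmatrix}1&\theta\\\theta&1\end{smallmatrix}\right)$ and an identity block. Let $2\le K\le N/3$ and $0<\rho<\theta$. There is $c>0$ such that, if $m\le cN$, the following hold with probability at least $1-4e^{-cN}$.

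(a) No weight $Q\succeq0$ has rate $\rho$.

(b) If $\theta>2/\sqrt5$, no weight $Q\succeq0$ has any rate below $1$.

*Proof:* Fix $\theta'\in(\rho,\theta)$, with $\theta'>2/\sqrt5$ in case (b). Let $A_\pm$ have as columns the images under $A$ of the vectors $(1,\pm1)^\top/\sqrt2$ on the $2\times2$ blocks. Their entries are $\mathcal N(0,(1\pm\theta)/m)$. For small $c$, Lemma 3.3(b) gives, with the stated probability,
$$A_-A_-^\top\preceq\frac{1-\theta'}{1+\theta'}\,A_+A_+^\top.\tag{18}$$

(a) Take the inner product of (18) with $Q\succeq0$. If $Q$ had rate $\rho$, Lemma 3.2(b) would give $1-\rho\le\frac{1-\theta'}{1+\theta'}(1+\rho)$. This contradicts $\rho<\theta'$.

(b) Suppose that $Q\succeq0$ has a rate below $1$, and put $\tilde A=Q^{1/2}A$. By Lemma 3.2(b), the Gram matrix of any $K$ columns of $\tilde A$ has its eigenvalues in $(0,2)$. Choose a set $\Omega$ of $K-1$ indices in the identity block. Let $P$ be the orthogonal projection onto the orthogonal complement of the columns of $\tilde A_\Omega$, and let $z_i$ be the $i$th column of $P\tilde A$. Then $0<\|z_i\|^2<2$ for $i\notin\Omega$.

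The inner product of (18) with $Q^{1/2}PQ^{1/2}\succeq0$ shows that some block $\{k,l\}$ satisfies
$$2z_k^\top z_l\ge\theta'\big(\|z_k\|^2+\|z_l\|^2\big).$$
Label it so that $\|z_l\|\le\|z_k\|$. Put $\beta=z_k^\top z_l/\|z_l\|^2$ and $w=z_k-\beta z_l$. Then $\beta\ge\theta'$. The cosine of the angle between $z_k$ and $z_l$ is also at least $\theta'$, so $\|w\|^2\le2(1-\theta'^2)$.

Take $x=e_k+t\mathbf 1_\Omega$. Let $x^0$ minimize $\|\tilde A(x-u)\|$ over vectors $u$ supported on $\Omega\cup\{l\}$. Then $x^0_l=\beta$ and $\tilde A(x-x^0)=w$, while $x^0_\Omega-t\mathbf 1_\Omega$ does not depend on $t$. The update $\tilde A^\top w$ vanishes on $\Omega\cup\{l\}$. Its other entries obey
$$|z_i^\top w|\le2\sqrt{1-\theta'^2}<\theta'\le\beta.$$
For large $t$, therefore, $x^0\ne x$ is a fixed point of (1). This is a contradiction. ■

## V. Implications

Fix $\theta$ and $\rho$. Let $m^*$ be the least $m$ such that, for every $\Sigma\in\mathcal C_\theta$, some weight $q(G)$ has rate $\rho$ with probability at least $1/2$. Theorems 4.1 and 4.2 give the main conclusion.

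*Corollary 5.1:* If $d\ge2$, $\varepsilon_d<\rho<\min\{\varepsilon_{d-1},1/\eta\}$ and $2\le K\le cN$, then
$$c\,N^{1-1/d}\big(K\log(eN/K)\big)^{1/d}\le m^*\le C\,N^{1-1/d}\big(K\log(eN/K)\big)^{1/d}.$$

Here $d=\lceil\operatorname{arccosh}(1/\rho)/\operatorname{arccosh}(1/\theta)\rceil$, which grows like $(1-\theta)^{-1/2}$ as $\theta\to1$. Infinite series give no advantage in order over the polynomial $q_d$. Neither does tuning $q$ to the given matrix, as suggested in [1]. When $d=2$, (11) shows that $q_2$ is order optimal even among all symmetric weights.

The parameter $\theta$ plays the role of the RIC. The case $d=1$ of (6) gives $\delta_{3K}\le\theta+C\sqrt{L/m}$. For the covariances in Theorems 4.2 and 4.3, a single $2\times2$ block gives $\delta_{3K}\ge\theta-O(m^{-1/2})$ in probability. Table I lists the range of $\theta$ in which $q_d$ attains a rate below $1/\eta$, namely $T_d(1/\theta)>\eta$. Its first row is the range covered by [1].

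**TABLE I.** Correlation tolerated by the weights $q_d$

| Degree of $q_d$ | Range of $\theta$ | Order of $m$ |
|---|---|---|
| 0 | $\theta<0.618$ | $L$ |
| 1 | $\theta<0.874$ | $N^{1/2}L^{1/2}$ |
| 2 | $\theta<0.940$ | $N^{2/3}L^{1/3}$ |
| 3 | $\theta<0.965$ | $N^{3/4}L^{1/4}$ |

For example, let $\theta=0.9$ and $\rho=1/2$. Then $\varepsilon_2\simeq0.681$ and $\varepsilon_3\simeq0.464$. A quadratic $q$ succeeds with order $N^{2/3}L^{1/3}$ measurements, and no function $q$ reaches this rate with fewer, in order, for the worst covariance. On the covariance of Theorem 4.3, every positive $q$ fails to have any linear rate while $m\le cN$. This includes IHT with any constant step size and the methods of [3], [4] with $H_K$ as in (1).

The upper bound extends to the pursuit version PSHTP of [1], which follows (1) by an unweighted least squares step on the retained support. For $e=0$ and $\delta_{2K}<1$, the standard argument [19] (equivalently, [1, Lemmas 3.1 and 3.5]) gives the contraction factor $\sqrt2\,\rho_{3K}(B)/\sqrt{1-\delta_{2K}^2}$, with no sign condition on $Q$. By (6), applied for $d$ and for $1$, this factor is below one with high probability when $2\varepsilon_d^2<1-\theta^2$ and $Cm_d\le m\le N$.

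The lower bounds have a definite scope. They concern PSIHT with a weight that is fixed across iterations, thresholding at level $K$, and guarantees valid for every $K$-sparse starting point, as in [1]. Theorem 4.2 excludes the rate $\rho$ and does not exclude slower convergence. We prove no lower bound for PSHTP. Corollary 5.1 leaves out the boundary values $\rho=\varepsilon_d$, and the constants have not been optimized.
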